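# A sharp correlation threshold for the total HSIC sensitivity indices of models with Gaussian inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Larsen and Alexanderian recently used augmented kernels to define first-order and total HSIC sensitivity indices for correlated inputs. We ask how large the sum of the total indices is, and we answer this for all nondegenerate Gaussian input laws and all Lipschitz models. The order of magnitude of the sum is set by the correlation matrix alone. It is a truncated sum of squared correlations, plus the number of inputs that must be deleted to bring the largest eigenvalue below an explicit threshold. The upper and lower bounds are dimension-free and match up to constants and an arbitrarily small shift of the threshold. For unit bandwidth the threshold is $1+3\sqrt3$. With the median bandwidth, $p$ inputs and $Y=X_1$, every unused input has total index $O(1/p)$ if all correlations equal $5/p$, and total index bounded away from zero if they equal $6/p$.

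## 1. Introduction

Global sensitivity analysis ranks the inputs of a model

$$Y=f(X),\qquad X=(X_1,\dots,X_p),$$

often in order to fix the unimportant ones. Such a reduction is useful when few inputs have a large total index. The sum of the total indices controls how many do. For Sobol' indices and independent inputs, this sum is the mean dimension of the model [11].

Indices based on the Hilbert–Schmidt Independence Criterion (HSIC) [6] respond to the whole output distribution. Da Veiga [4] combined the HSIC with ANOVA kernels [5] to obtain first-order and total indices for independent inputs. Larsen and Alexanderian [9] proved that these kernels, which they call augmented, make the HSIC monotone under marginalization for arbitrary input laws. Hence

$$\mathbb F_A=\frac{\operatorname{HSIC}(X_A,Y)}{\operatorname{HSIC}(X,Y)},\qquad \mathbb T_A=1-\frac{\operatorname{HSIC}(X_{\sim A},Y)}{\operatorname{HSIC}(X,Y)}$$

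always lie in $[0,1]$. They use $\mathbb T_i$ for dimension reduction in two examples with correlated Gaussian inputs, and they note that the total indices need not sum to one.

This raises the question of what the total indices do sum to. For correlated inputs, the only earlier bound we know is $\sum_i\mathbb T_i\le p$. High-dimensional studies of the HSIC such as [15] concern radial kernels and the power of independence tests.

To state the answer, let $\Sigma$ be the input correlation matrix. For $\lambda\ge1$, let $N_\lambda$ be the least number of inputs whose deletion leaves a correlation matrix with largest eigenvalue at most $\lambda$. Set

$$d_i=\sum_{j\ne i}\Sigma_{ij}^2,\qquad \Delta_\lambda=1+\sum_{i=1}^p\min\{1,d_i\}+N_\lambda .\tag{1.1}$$

For the input bandwidth $\sigma$, set

$$\kappa=\frac{\sigma}{(\sigma^2+2)^{3/2}},\qquad \lambda_c=1+\frac1\kappa\ \ge\ 1+3\sqrt3 .\tag{1.2}$$

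Equality holds at $\sigma=1$. We prove that, for Gaussian inputs, Lipschitz models and any $1\le\lambda_-<\lambda_c<\lambda_+$,

$$c\,\Delta_{\lambda_+}\ \le\ \sum_{i=1}^p\mathbb T_i\ \le\ C\,\Delta_{\lambda_-}.$$

The constants do not depend on $p$ or $\Sigma$. The model enters them only through its normalized Lipschitz constant.

The contributions of this article are:

- an upper bound on the HSIC that holds up to the threshold $\lambda_c$ (Section 3);
- a matching lower bound for every Lipschitz model (Section 4);
- the resulting bounds on the total and first-order indices (Section 5);
- examples showing that the threshold is sharp, and that inputs independent of the output can outrank all inputs that the model uses (Section 6).

Several tools are borrowed. The averages in Section 3 have the form of second moments of likelihood ratios in latent variable models [8], and we bound them by the sub-Gaussian method of [13]. Section 4 uses a theorem of Klartag and Putterman [7] and the barrier method of Batson, Spielman and Srivastava [2]. It also uses two known ideas: observing a few coordinates to weaken correlations [12], and selecting a submatrix of small norm by convex optimization [14].

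## 2. Mathematical Preliminaries

We write $\gamma$ for the standard normal law on $\mathbb R$. The letters $G,G'$ denote standard normal variables or vectors, independent of everything else. For a matrix $M$, we write $\|M\|$ and $\|M\|_F$ for the operator and Frobenius norms, and $M_A$ for a principal submatrix. The coordinate projection onto $A\subseteq[p]=\{1,\dots,p\}$ is $P_A$. The symbol $\preceq$ is the positive semidefinite order, for kernels as well as operators. Constants $c,C>0$ may change from line to line. They depend only on fixed parameters, never on $p$ or $\Sigma$.

### 2.1. Gaussian and augmented kernels

Let $k_\sigma(x,x')=e^{-(x-x')^2/2\sigma^2}$. Denote its reproducing kernel Hilbert space (RKHS) by $(\mathcal H_\sigma,\|\cdot\|_\sigma)$ and its feature map by $\Phi$. With $m_a=\mathbb E\,\Phi(a+G)$, a Gaussian integral gives

$$\|m_a-m_0\|_\sigma^2=\frac{2\sigma}{\sqrt{\sigma^2+2}}\Big(1-e^{-a^2/(2\sigma^2+4)}\Big)\le\min\{2,\kappa a^2\}.\tag{2.1}$$

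The centered kernel is $k^c_\sigma(x,x')=\langle\Phi(x)-m_0,\Phi(x')-m_0\rangle$. We set $k_{\sigma,t}=1+tk_\sigma^c$, so that $k_{\sigma,1}$ is the augmented kernel of [9].

The inequality $\langle y,z\rangle\ge-\|y-z\|^2/4$ gives $k^c_\sigma\ge-1/2$, and also $k_\sigma^c\le2$. Thus for $t\le2$ the kernel $k_{\sigma,t}$ is nonnegative and integrates to one against $\gamma$ in each variable. In other words, it is a symmetric Markov transition density.

The RKHS $\mathcal H_{\sigma,t}$ of $k_{\sigma,t}$ consists of the functions $b+\chi$ with $b\in\mathbb R$ and $\chi\in\mathcal H_\sigma$. Its norm is

$$\|b+\chi\|^2_{\mathcal H_{\sigma,t}}=(b+\gamma(\chi))^2+t^{-1}\|\chi\|_\sigma^2 .\tag{2.2}$$

Comparing spectral densities gives $k_{\tau'}\preceq(\tau'/\tau)k_\tau$ for $\tau'\ge\tau$, and likewise for the centered kernels. For $0<r<1$ and $\tau'=\sqrt{\tau^2+2(1-r^2)}/r$, another Gaussian integral gives

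$$\mathbb E\,k^c_\tau\big(rx+\sqrt{1-r^2}\,G,\ rx'+\sqrt{1-r^2}\,G'\big)=\frac{\tau}{r\tau'}\,k^c_{\tau'}(x,x')\ \preceq\ \frac1r\,k_\tau^c(x,x').\tag{2.3}$$

### 2.2. Probabilistic tools

We use the Gaussian Poincaré and concentration inequalities freely. Let $\varrho$ be the density of $\mathcal N(0,I+M)$ with respect to $\gamma^p$. If $m\ge1$ and $\|M\|\le1/(2m)$, then

$$\int\varrho^m\,d\gamma^p=\det(I+M)^{-\frac{m-1}2}\det\big(I-(m-1)M\big)^{-\frac12}\le e^{m^2\|M\|_F^2}.\tag{2.4}$$

We also need three published results.

**Theorem 2.1** ([7, Theorem 2.4 and equation (13)]). *Let $X$ have a log-concave density, and let $g\ne0$ be bounded and Lipschitz. For $v>0$,*

$$\mathbb E\big\|\mathbb E[g(X)\mid X+\sqrt v\,G]\big\|^2\ge\mathbb E\|g(X)\|^2\,\exp\Big(-v\,\frac{\sum_i\mathbb E\|\partial_ig(X)\|^2}{\mathbb E\|g(X)\|^2}\Big).$$

The reference treats scalar $g$. The Hilbert-valued case follows by summing over coordinates and applying Jensen's inequality.

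**Theorem 2.2** (a special case of [1, Theorem 2.3]). *Let $\xi$ be a centered $R$-Lipschitz image of a standard Gaussian vector. For every matrix $M$ and $t>0$,*

$$\Pr\big(|\xi^\top M\xi-\mathbb E\,\xi^\top M\xi|\ge t\big)\le2\exp\big(-c_R\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\big).$$

**Theorem 2.3** ([3]; see also [10]). *Let $(B_t)$ be a standard Brownian motion in $\mathbb R^p$ and $(v_t)$ a bounded progressively measurable process. If $\varphi$ is continuous, bounded above and of at most quadratic growth, then*

$$\log\mathbb E\,e^{\varphi(B_1)}\ge\mathbb E\,\varphi\Big(B_1+\int_0^1v_t\,dt\Big)-\frac12\,\mathbb E\int_0^1|v_t|^2dt .$$

### 2.3. Problem setup and the HSIC

Let $X$ have law $\mathbb P=\mathcal N(0,\Sigma)$, where $\Sigma$ is a nonsingular correlation matrix. Each input carries the kernel $k_{\sigma,1}$, and $X_A$ carries the product kernel. After standardization, this covers all Gaussian inputs whose bandwidths are $\sigma$ times their standard deviations. The median heuristic, applied to each input, gives $\sigma\approx0.954$ and $\lambda_c\approx6.204$.

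The output lies in a separable Hilbert space and carries a Gaussian kernel $\ell$ with bandwidth $\sigma_Y$. Augmenting $\ell$, as in [9], does not change the HSIC.

**Definition 2.4.** We call $f$ an *$L$-Lipschitz model* if it is Lipschitz and

$$\sum_i\|\partial_if\|^2\le L^2\sigma_Y^2\ \text{ a.e.},\qquad \Pr\big(\|Y-Y'\|\ge\sigma_Y\big)\ge\tfrac12,$$

where $Y'$ is an independent copy of $Y$.

The second condition holds automatically when $\sigma_Y$ is given by the median heuristic. We fix an $L$-Lipschitz model throughout, and constants depend on it only through $L$.

Let $g(x)=\ell(f(x),\cdot)-\mathbb E\,\ell(Y,\cdot)$, an element of the output RKHS. Since $\|\ell(y,\cdot)\|=1$ and $\|\mathbb E\,\ell(Y,\cdot)\|^2\le(1+e^{-1/2})/2$, we have

$$\tfrac1{10}\le\|g(x)\|\le\sqrt2\ \text{ for all }x,\qquad \sum_i\|\partial_ig\|^2\le L^2\ \text{ a.e.}\tag{2.5}$$

For a Hilbert-valued measure $\nu$ on $\mathbb R^p$, define

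$$\|\nu\|_{\sigma,t}^2=\iint\prod_{i=1}^pk_{\sigma,t}(x_i,x_i')\,\langle\nu(dx),\nu(dx')\rangle .$$

Our main object is the polynomial $H(t)=\|g\,\mathbb P\|_{\sigma,t}^2$.

**Lemma 2.5.** *We have $\operatorname{HSIC}(X,Y)=H(1)$ and $\sum_i\mathbb T_i\ge1$. For $0<t_-<1<t_+$,*

$$\frac{\log\big(H(1)/H(t_-)\big)}{\log(1/t_-)}\le\sum_i\mathbb T_i\le\frac{\log\big(H(t_+)/H(1)\big)}{\log t_+},\qquad \sum_i\mathbb F_i\le\frac{H(t_-)}{t_-H(1)} .$$

*Proof.* Put $H_S=\big\|\mathbb E\big[g(X)\otimes\bigotimes_{i\in S}(\Phi(X_i)-m_0)\big]\big\|^2\ge0$, so that $H_\emptyset=0$. Expanding the product kernels gives

$$\operatorname{HSIC}(X_A,Y)=\sum_{S\subseteq A}H_S,\qquad H(t)=\sum_St^{|S|}H_S .$$

For independent inputs this is the decomposition of [4]. It follows that $\sum_i\mathbb T_i=\sum_S|S|H_S/H(1)=H'(1)/H(1)\ge1$ and $\sum_i\mathbb F_i=H'(0)/H(1)$. The inequalities follow from the convexity of $z\mapsto\log H(e^z)$ and from $t_-H'(0)\le H(t_-)$. ∎

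## 3. An upper bound for the HSIC

Let $X'$ be an independent copy of $X$, and set $Z_t(\Sigma)=\mathbb E\prod_ik_{\sigma,t}(X_i,X_i')$. For $t\le2$ the integrand is nonnegative, so (2.5) gives $H(t)\le2Z_t(\Sigma)$. In this section we fix

$$0<t<2,\qquad 1\le\lambda<1+\frac1{t\kappa}.\tag{3.1}$$

**Lemma 3.1.** *If $\|\Sigma\|\le\lambda$, then $Z_t(\Sigma)\le\exp\big(C\|\Sigma-I\|_F^2\big)$.*

*Proof.* Apply (2.3) with $\tau'=\sigma$ and a fixed $r$ close to one. It shows that $Z_t(\Sigma)$ is unchanged when $(\sigma,t,\Sigma)$ is replaced by $(\tau,\ tr\sigma/\tau,\ I+r^2(\Sigma-I))$. By continuity, (3.1) persists. We may therefore assume that $\Sigma\succeq cI$.

Let $Q=k_{\sigma,t}\cdot(\gamma\otimes\gamma)$, a probability measure on $\mathbb R^2$ with marginals $\gamma$. By (2.1),

$$\int e^{ax+bx'}dQ=e^{(a^2+b^2)/2}\big(1+t\langle m_a-m_0,m_b-m_0\rangle\big)\le e^{(1+t\kappa)(a^2+b^2)/2}.\tag{3.2}$$

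With $\varrho=d\mathbb P/d\gamma^p$, we have $Z_t(\Sigma)=\int\varrho(x)\varrho(x')\,dQ^{p}$. By (3.1), we can choose $q>1$ such that $\beta=q(1-1/\lambda)$ satisfies $\beta(1+t\kappa)<1$. Let $q'$ be the conjugate exponent.

Let $\Pi$ project onto the eigenvectors of $\Sigma$ whose eigenvalues differ from one by more than $1/(4q')$. Its rank $J$ is at most $C\|\Sigma-I\|_F^2$. Write $\varrho=\varrho_1\varrho_2$, where the factors are the Gaussian likelihood ratios on the range and kernel of $\Pi$.

We have $\varrho_1(x)^q\le C^Je^{\beta|\Pi x|^2/2}=C^J\,\mathbb E\,e^{\sqrt\beta\langle\Pi G,x\rangle}$. Hence (3.2) gives

$$\int\big(\varrho_1(x)\varrho_1(x')\big)^q\,dQ^p\le C^{2J}\big(1-\beta(1+t\kappa)\big)^{-J}.$$

By the Cauchy–Schwarz inequality and (2.4),

$$\int\big(\varrho_2(x)\varrho_2(x')\big)^{q'}dQ^p\le\int\varrho_2^{2q'}d\gamma^p\le e^{C\|\Sigma-I\|_F^2}.$$

Hölder's inequality completes the proof. ∎

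We now remove the restriction on $\Sigma$.

**Proposition 3.2.** *For every $\Sigma$ and every $\varepsilon\in(0,1]$, we have $H(\varepsilon t)\le2\exp(C\varepsilon\Delta_\lambda)$, with $C$ independent of $\varepsilon$.*

*Proof.* Let $D$ be the union of $\{i:d_i>1\}$ and a deleted set attaining $N_\lambda$. Put $z_i=1$ on $D$ and $z_i=d_i$ elsewhere. Then $z_i\in[0,1]$ and $\sum_iz_i\le\Delta_\lambda$. Since $0\le k_{\sigma,t}\le5$, Lemma 3.1 gives, for every $A\subseteq[p]$,

$$Z_t(\Sigma_A)\le5^{|A\cap D|}Z_t(\Sigma_{A\setminus D})\le\exp\Big(C\sum_{i\in A}z_i\Big).$$

Let $A$ contain each index independently with probability $\varepsilon$. Because $k_{\sigma,\varepsilon t}=(1-\varepsilon)+\varepsilon k_{\sigma,t}$,

$$Z_{\varepsilon t}(\Sigma)=\mathbb E_AZ_t(\Sigma_A)\le\prod_i\big(1+\varepsilon(e^{Cz_i}-1)\big)\le e^{C'\varepsilon\Delta_\lambda}.\qquad∎$$

## 4. A lower bound for the HSIC

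A lower bound on $Z_1(\Sigma)$ does not transfer to $H(1)$, because $g$ has mean zero and the integral defining $H(1)$ could cancel. We first show that cancellation costs only a subexponential factor for a class of log-concave laws. We then reweight $\mathbb P$ into that class. Throughout, $s=\sqrt2\,\sigma$.

### 4.1. Ruling out cancellation

Let $\mathsf N$ be the operator on $L^2(\gamma^p)$ that multiplies a Hermite polynomial by its degree.

**Lemma 4.1.** *For $0<\vartheta\le1$, let $\mathsf T$ be the integral operator on $L^2(\gamma^p)$ with kernel $\prod_ik_{s,\vartheta}(x_i,x_i')$. Then, as quadratic forms, $-\log\mathsf T\preceq C\log(e/\vartheta)\,\mathsf N$, where $C$ depends only on $s$.*

*Proof.* Both sides are sums over coordinates, so let $p=1$. Let $\mathsf K$ be the integral operator of $k_s$. Under the natural unitary map from $L^2(\gamma)$ to $L^2(dx)$, its kernel becomes $(2\pi)^{-1/2}e^{-(x^2+x'^2)/4}k_s(x,x')$. By Mehler's formula, this is the kernel of $\exp(b_0+b_1\partial_x^2-b_2x^2)$ for some $b_0\in\mathbb R$ and $b_1,b_2>0$. The operator $\mathsf N+\frac12$ becomes $-\partial_x^2+x^2/4$. Hence $-\log\mathsf K\preceq C(\mathsf N+1)$.

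Since $k_s\preceq2(1+k^c_s)\preceq(2/\vartheta)k_{s,\vartheta}$, operator monotonicity of the logarithm gives

$$-\log\mathsf T\preceq\log(2/\vartheta)+C(\mathsf N+1).$$

Finally, $\log\mathsf T$ and $\mathsf N$ both vanish on constants, and $\mathsf N\succeq1$ on their orthogonal complement. ∎

**Definition 4.2.** Let $\Lambda,\Delta\ge1$. A probability measure $\mu$ is *$(\Lambda,\Delta)$-regular* if it is log-concave and $\mu\propto e^V\mathcal N(a,\Gamma)$, where $0\prec\Gamma\preceq\Lambda I$ and

$$\sup|\nabla V|^2+\|\Gamma-I\|_F^2+\sum_i\min\{1,a_i^2\}\le\Lambda\Delta .$$

We will distinguish $\mu$ from $\gamma^p$ by a test based on noisy data. Fix $\theta\in(0,1]$, and let $\psi=\psi_0-\gamma(\psi_0)$ with $\|\psi_0\|_s\le\theta/4$. Then $|\psi|\le1/2$. Given $X\sim\mu$, draw $\xi_1,\dots,\xi_p\in[-1,1]$ independently with densities $(1+\psi(X_i)\xi_i)/2$. Thus $\mathbb E[\xi_i\mid X]=\psi(X_i)/3$. For an event $\mathcal E\subseteq[-1,1]^p$, define the two error probabilities

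$$\alpha=\Pr(\xi\notin\mathcal E),\qquad\beta=2^{-p}\operatorname{vol}(\mathcal E).$$

**Lemma 4.3.** *If $\mu$ is $(\Lambda,\Delta)$-regular, then for all such $\psi$ and $\mathcal E$,*

$$\alpha+\sqrt\beta\,\|g\mu\|_{s,\theta}\ge\exp(-C\Delta^{2/3}),$$

*where $C$ depends only on $\sigma,L,\theta,\Lambda$. In particular, $\|g\mu\|_{s,\theta}\ge\exp(-C\Delta^{2/3})$.*

*Proof.* Set $r=\Delta^{-1/4}/(8\sqrt\Lambda)$ and $\vartheta=\theta r/\Delta$. For $X\sim\mu$ and $\rho\in\{r,2r\}$, let

$$W_\rho=\rho(X-a)+\sqrt{1-\rho^2}\,G .$$

Let $q_\rho$ be the density of $W_\rho$ with respect to $\gamma^p$, and put $h_\rho(w)=q_\rho(w)\,\mathbb E[g(X)\mid W_\rho=w]$. In Steps 1 and 2, norms are taken with respect to $\gamma^p$.

*Step 1: an upper bound on $h_\rho$.* Define $W^0$ in the same way from $X^0\sim\mathcal N(a,\Gamma)$, and let $\varrho$ be its density with respect to $\gamma^p$. Then $q_\rho=\varrho\Psi$, where

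$$\Psi(w)=\mathbb E[e^{V(X^0)}\mid W^0=w]\big/\mathbb E\,e^{V(X^0)} .$$

Given $W^0=w$, the vector $X^0$ is Gaussian with a fixed covariance and with mean $a+\rho\Gamma(I+\rho^2(\Gamma-I))^{-1}w$. So $\log\Psi$ is $C\rho\sqrt\Delta$-Lipschitz. Since $\mathbb E\Psi(W^0)=1$, Gaussian concentration gives $\mathbb E\Psi(W^0)^8\le e^{C\rho^2\Delta}$.

As $\rho^2\|\Gamma-I\|\le1/16$, the bound (2.4) applies with $m=7$. Therefore

$$\|h_\rho\|_4^4\le4\,\mathbb E[\varrho^3\Psi^4(W^0)]\le4\Big(\int\varrho^7d\gamma^p\Big)^{1/2}\big(\mathbb E\Psi(W^0)^8\big)^{1/2}\le e^{C\sqrt\Delta}.\tag{4.1}$$

*Step 2: a lower bound on $\mathsf Th_r$.* By (2.5) and Theorem 2.1 with $v=r^{-2}-1$,

$$\|h_r\|_2\ge\|h_r\|_1\ge2^{-1/2}\,\mathbb E\big\|\mathbb E[g(X)\mid W_r]\big\|^2\ge e^{-C\sqrt\Delta}.$$

Let $\bar n=\langle h_r,\mathsf Nh_r\rangle/\|h_r\|_2^2$. The Ornstein–Uhlenbeck semigroup property gives $h_r=2^{-\mathsf N}h_{2r}$. Jensen's inequality then gives $4^{\bar n}\le\|h_{2r}\|_2^2/\|h_r\|_2^2$, so $\bar n\le C\sqrt\Delta$.

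Let $\mathsf T$ be as in Lemma 4.1. That lemma and Jensen's inequality yield

$$\|\mathsf Th_r\|_2\ge\|h_r\|_2\,e^{-C\bar n\log(e/\vartheta)}\ge e^{-C\Delta^{2/3}} .$$

The Markov operator $\mathsf T$ contracts $L^4$. By (4.1) and Hölder's inequality,

$$\|\mathsf Th_r\|_1\ge\|\mathsf Th_r\|_2^3\big/\|\mathsf Th_r\|_4^2\ge e^{-C\Delta^{2/3}}.\tag{4.2}$$

*Step 3: comparison with the kernel norm.* Let $\pi_0$ be the product of the uniform law on $[-1,1]$ and $\gamma$. Put $j(x,\omega)=\mathbb E\,k_s^c(rx+\sqrt{1-r^2}\,G,\omega)$ and

$$R_i(x;\xi,\omega)=1+\psi(x)\xi+\vartheta\,j(x-a_i,\omega).$$

For each $x$, this is a probability density with respect to $\pi_0$. Its three terms are orthogonal in $L^2(\pi_0)$.

We have $\psi(x)\psi(x')\preceq(\theta^2/16)\,k_s^c(x,x')$. The centered feature map has mean square at most one under $\gamma$. So (2.3), translation invariance of $k_s$, and (2.1) give

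$$\int j(x-a_i,\omega)\,j(x'-a_i,\omega)\,\gamma(d\omega)\preceq\frac{k_s^c(x-a_i,x'-a_i)}r\preceq\frac{2k_s^c(x,x')+4\min\{1,a_i^2\}}r .$$

Since $\vartheta^2/r\le\theta/(8\Delta)$, it follows that

$$\int R_i(x;\cdot)R_i(x';\cdot)\,d\pi_0\preceq\Big(1+\frac{\min\{1,a_i^2\}}\Delta\Big)k_{s,\theta}(x,x').$$

Consequently $h(\xi,\omega)=\int g(x)\prod_iR_i(x_i;\xi_i,\omega_i)\,\mu(dx)$ satisfies $\|h\|_{L^2(\pi_0^p)}\le e^{\Lambda/2}\|g\mu\|_{s,\theta}$.

Averaging $h$ over $\xi$ gives $\mathsf Th_r$. Split the $L^1$ norm of $h$ according to whether $\xi\in\mathcal E$. Using $\|g\|\le\sqrt2$ outside $\mathcal E$ and the Cauchy–Schwarz inequality inside it, we get

$$\|\mathsf Th_r\|_1\le\|h\|_{L^1(\pi_0^p)}\le\sqrt2\,\alpha+\sqrt\beta\,e^{\Lambda/2}\|g\mu\|_{s,\theta}.$$

Together with (4.2), this proves the lemma. ∎

**Remark 4.4.** If $\mu=\mathcal N(a,\Gamma)$, then $\xi_A$ is a $C(1+\|\Gamma_A\|^{1/2})$-Lipschitz image of a standard Gaussian vector. Indeed, for $|m|\le1/2$ the quantile function of the density $(1+m\xi)/2$ is jointly Lipschitz in $m$ and in the quantile level. Both $\psi$ and the normal distribution function are Lipschitz. Taking $\psi=0$ covers the uniform law on $[-1,1]^A$.

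### 4.2. Reweighting the input law

Define

$$\psi_*(x)=\kappa^{-1/2}\,\mathbb E[G\,k_\sigma(x,G)],$$

which is a positive multiple of $xe^{-x^2/(2+2\sigma^2)}$. Since $\mathbb E[GG'k_\sigma(G,G')]=\kappa$, we have

$$\|\psi_*\|_\sigma=1,\qquad|\psi_*|\le1,\qquad\gamma(\psi_*)=0,\qquad\mathbb E[G\psi_*(G)]=\sqrt\kappa .\tag{4.3}$$

Its Fourier transform is proportional to $\omega e^{-(1+\sigma^2)\omega^2/2}$, so $\psi_*$ also belongs to $\mathcal H_s$.

The next lemma bounds the cost of multiplying a measure by a product weight.

**Lemma 4.5.** *For each $\eta>0$ there is $\theta\in(0,1]$, depending only on $\sigma$ and $\eta$, with the following property. Let $S\subseteq[p]$ and $a\in\mathbb R^p$, and let $u\in[-\frac12,\frac12]^p$ vanish on $S$. Put*

$$V(x)=\sum_i\log\big(1+u_i\psi_*(x_i)\big),\qquad F(x)=e^{V(x)}\prod_{i\in S}k_s(a_i,x_i).\tag{4.4}$$

*Then $\|Fg\,\mathbb P\|_{s,\theta}^2\le e^{4|S|+(1+\eta)|u|^2}H(1)$.*

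*Proof.* Take $\varphi=b+\chi-\gamma(\chi)\in\mathcal H_{s,\theta}$. Its squared norm is $b^2+\|\chi\|_s^2/\theta$. Since $k_s^2=k_\sigma$, we have $\|\chi_1\chi_2\|_\sigma\le\|\chi_1\|_s\|\chi_2\|_s$. Also $\|\chi\|_\sigma\le2^{1/4}\|\chi\|_s$ and $|\gamma(\chi)|\le\|\chi\|_s$. Hence

$$\|\chi_1\cdot(\chi-\gamma(\chi))\|_\sigma\le3\|\chi_1\|_s\|\chi\|_s\qquad\text{for all }\chi_1\in\mathcal H_s .$$

Now (2.2) gives

$$\|k_s(a_i,\cdot)\varphi\|^2_{\mathcal H_{\sigma,1}}\le2\big(2^{1/4}|b|+3\|\chi\|_s\big)^2\le21\,(b^2+\|\chi\|_s^2)$$

and

$$\|(1+u_i\psi_*)\varphi\|^2_{\mathcal H_{\sigma,1}}\le\big(|b|+C|u_i|\|\chi\|_s\big)^2+\big(|bu_i|+C\|\chi\|_s\big)^2\le\big(1+(1+\eta)u_i^2\big)b^2+C_\eta\|\chi\|_s^2 .$$

Choose $\theta=\min\{1,1/C_\eta\}$. Operator norms multiply under tensor products. So multiplication by $F$ maps $\mathcal H_{s,\theta}^{\otimes p}$ into $\mathcal H_{\sigma,1}^{\otimes p}$ with squared norm at most $e^{4|S|+(1+\eta)|u|^2}$. The kernel norm of a scalar measure is its norm as a functional on the RKHS. The claim follows by duality, applied to each coordinate of $g$. ∎

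The Gaussian factors in (4.4) change the covariance from $\Sigma$ to

$$\Gamma=(\Sigma^{-1}+s^{-2}P_S)^{-1}.\tag{4.5}$$

The matrix $\Sigma-\Gamma$ is positive semidefinite and has rank at most $|S|$. A small set $S$ suffices to remove all large eigenvalues.

**Lemma 4.6.** *Let $D\subseteq[p]$ have $n$ elements, and let $0<\varepsilon<1$. There is $S\subseteq D$ with $|S|=\lceil\varepsilon n\rceil$ and $\|\Gamma_D\|\le2(s^2+1)/\varepsilon$.*

*Proof.* Assume $n\ge1$. We adapt the barrier method of [2]. Starting from $S=\emptyset$ and $l=0$, and writing $U=D\setminus S$, we maintain

$$Q=\Sigma^{-1}+s^{-2}P_S-lP_U\succ0,\qquad\operatorname{tr}M\le n,\quad\text{where }M=(Q^{-1})_U .$$

First raise $l$ by $\delta=1/((s^2+2)n)$. Since $\delta\|M\|\le1/2$, the matrix $Q$ stays positive definite, and $M$ becomes $M'=(M^{-1}-\delta I)^{-1}\preceq2M$. The trace increases by $\delta\operatorname{tr}(MM')\le\delta\operatorname{tr}M'^2$.

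Next add $s^{-2}e_ie_i^\top$ to $Q$ for some $i\in U$. This lowers the trace by $(M'^2)_{ii}/(s^2+M'_{ii})$. For the best $i$, the decrease is at least $\operatorname{tr}M'^2/(s^2n+2n)=\delta\operatorname{tr}M'^2$. Removing $i$ from $U$ lowers the trace further. Thus we may move $i$ into $S$.

After $\lceil\varepsilon n\rceil$ steps, $\|\Gamma_U\|\le1/l\le(s^2+2)/\varepsilon$. Also $\|\Gamma_S\|\le s^2$. The norm of a positive semidefinite matrix is at most the sum of the norms of two complementary diagonal blocks, which gives the claim. ∎

### 4.3. Establishing the lower bound

**Proposition 4.7.** *For every $\lambda>\lambda_c$, we have $\log H(1)\ge c\,\Delta_\lambda-C$.*

*Proof.* Write $\Delta=\Delta_\lambda$ and $n=N_\lambda$. Fix $D$ with $|D|=n$ and $\|\Sigma_{D^c}\|\le\lambda$. Define $\eta>0$ by $\kappa(\lambda-1)=1+4\eta$, and take $\theta$ from Lemma 4.5. In each case below we choose a constant $\varepsilon$ and take $S\subseteq D$ from Lemma 4.6. Constants that depend on $\varepsilon$ carry it as a subscript.

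*The reweighted law.* For $F$ as in (4.4), let $\mu=F\mathbb P/\mathbb EF(X)$. Lemma 4.5 gives

$$\log H(1)\ge2\log\mathbb EF(X)-4|S|-(1+\eta)|u|^2+2\log\|g\mu\|_{s,\theta}.\tag{4.6}$$

Completing the square shows that $\mu\propto e^V\mathcal N(\hat a,\Gamma)$, with $\Gamma$ as in (4.5) and $\hat a=a-\Gamma\Sigma^{-1}a$.

We claim that $\mu$ is $(C_\varepsilon,\Delta)$-regular whenever

$$\mu\text{ is log-concave},\qquad|u|^2\le\Delta,\qquad a^\top\Sigma^{-1}a\le\Delta .\tag{4.7}$$

Indeed, $|\nabla V|\le C|u|$ and $\|\Gamma\|\le\lambda+C/\varepsilon$. Let $M_0$ be $\Sigma-I$ with the rows and columns having $d_i>1$ set to zero. Then $\|M_0\|_F^2\le\Delta$, and $\Gamma-I-M_0$ has rank at most $3\Delta$. Hence $\|\Gamma-I\|_F^2\le\Delta+3\Delta\|\Gamma-I\|^2$.

The vector $\hat a$ minimizes $x^\top\Sigma^{-1}x+|x_S-a_S|^2/s^2$. So $|\hat a_{D^c}|^2\le\lambda\,\hat a^\top\Sigma^{-1}\hat a\le\lambda\Delta$, and $\sum_i\min\{1,\hat a_i^2\}\le(1+\lambda)\Delta$. This proves the claim.

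When $u=0$, shifting $X$ by $a$ and applying Jensen's inequality gives

$$2\log\mathbb EF(X)\ge-|S|/s^2-a^\top\Sigma^{-1}a .\tag{4.8}$$

Taking $a=u=0$ and $\varepsilon=1/2$, we get $\log H(1)\ge-C\Delta$ from (4.6), (4.8) and Lemma 4.3. We may therefore assume that $\Delta$ is as large as we need.

*Division into cases.* Let $K$ be a large constant. It is fixed in Case 2 in terms of $\sigma$ and $\lambda$ only. Put $w_i=\Sigma^{1/2}e_i$, and let $\Theta\succeq0$ maximize

$$\sum_{i\in D}\frac{t_i}{1+t_i}-K\operatorname{tr}\Theta,\qquad t_i=w_i^\top\Theta w_i .$$

Comparison with $\Theta=0$ gives $\operatorname{tr}\Theta\le n/K$. Differentiation in positive semidefinite directions gives $\sum_{i\in D}(1+t_i)^{-2}w_iw_i^\top\preceq KI$. Thus $D'=\{i\in D:t_i\le1\}$ satisfies $\|\Sigma_{D'}\|\le4K$. Set

$$A=D'\cup D^c,\qquad\varepsilon_1=\min\Big\{\frac14,\frac\eta{16(2+\lambda)}\Big\},$$

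and note that $\|\Sigma_A\|\le4K+\lambda$.

**Case 1: $\|\Sigma_A-I\|_F^2\ge\varepsilon_1\Delta$.** Here a quadratic test detects the correlations.

Take $a=u=0$, so that $\mu=\mathcal N(0,\Gamma)$. We have $\|\Sigma_A-\Gamma_A\|_F^2\le C|S|$. For small $\varepsilon$ and large $\Delta$, it follows that $\sum_{i\ne j\in A}\Gamma_{ij}^2\ge\varepsilon_1\Delta/4$.

Use $\psi=\theta\psi_*/(4\|\psi_*\|_s)$ in Lemma 4.3. Then $\xi$ is centered. Let $M$ be the covariance matrix of $\xi_A$ with its diagonal set to zero. A two-dimensional Gaussian integral gives, for $i\ne j$,

$$M_{ij}=\tfrac19\,\mathbb E_\mu[\psi(X_i)\psi(X_j)]=c\,\Gamma_{ij}\det\Big(I+\frac{\Gamma_{\{i,j\}}}{1+\sigma^2}\Big)^{-3/2}.$$

The determinant lies in $[1,4]$, so $\|M\|_F^2\ge c\Delta$. Remark 4.4 and the Poincaré inequality give $\|M\|\le C$.

The statistic $\xi_A^\top M\xi_A$ has mean $\|M\|_F^2$, while under the uniform law it has mean zero. Let $\mathcal E=\{\xi_A^\top M\xi_A\ge\|M\|_F^2/2\}$. Theorem 2.2 gives $\alpha,\beta\le2e^{-c_1\Delta}$, with $c_1$ independent of $\varepsilon$. For large $\Delta$, the term $\alpha$ in Lemma 4.3 is negligible. Then (4.6) and (4.8) yield

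$$\log H(1)\ge c_1\Delta-C|S|-C_\varepsilon\Delta^{2/3}.$$

Choosing $\varepsilon$ small settles this case.

In the remaining cases $\|\Sigma_A-I\|_F^2<\varepsilon_1\Delta$. For $j\in D$, the column $z=(\Sigma_{ij})_{i\notin D}$ satisfies $zz^\top\preceq\Sigma_{D^c}$, so $|z|^2\le\lambda$. Therefore $\Delta\le1+(2+\lambda)n+\varepsilon_1\Delta$. For $\Delta\ge4$, this gives

$$\Delta\le2(2+\lambda)n .\tag{4.9}$$

It now suffices to prove that $\log H(1)\ge cn$ for large $n$.

**Case 2: Case 1 fails and $|D'|<n/2$.** Here many inputs can be shifted at little cost.

Let $\chi=k_s(0,\cdot)$. Choose $R$ so that $\mathbb E\chi(m+\tau G)\le\gamma(\chi)/2$ whenever $|m|\ge R$ and $0\le\tau\le1$. Choose $b$ so that $\Pr(|bG|<2R)\le1/4$.

Draw $a\sim\mathcal N(0,b^2\Sigma^{1/2}\Theta\Sigma^{1/2})$. Each $a_i$ with $i\in D\setminus D'$ has variance at least $b^2$. By Markov's inequality, the two events

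$$\#\{i\in D:|a_i|\ge2R\}\ge n/4,\qquad a^\top\Sigma^{-1}a\le3b^2n/K$$

have probabilities at least $1/2$ and $2/3$. Fix $a$ satisfying both, and take $u=0$. Since $\Gamma\preceq\Sigma$,

$$|(a-\hat a)_D|^2\le\|\Gamma_D\|\,a^\top\Sigma^{-1}\Gamma\Sigma^{-1}a\le\frac{Cn}{\varepsilon K}.$$

If $\varepsilon K$ is large enough, then (4.7) holds and $J=\{i\in D:|\hat a_i|\ge R\}$ has at least $n/8$ elements.

Use $\psi_0=-\theta\chi/4$ in Lemma 4.3. For $i\in J$ we have $\mathbb E\xi_i\ge c_2:=\theta\gamma(\chi)/24$. Let $\mathcal E=\{\sum_{i\in J}\xi_i\ge c_2|J|/2\}$. Hoeffding's inequality gives $\beta\le e^{-c_2^2n/64}$. Remark 4.4 and Gaussian concentration give $\alpha\le e^{-c_\varepsilon n}$. Hence, for large $n$,

$$\log H(1)\ge\frac{c_2^2n}{64}-C|S|-\frac{3b^2n}K-C_\varepsilon n^{2/3}.$$

None of $c_2,b,R,C$ depends on $\varepsilon$ or $K$. We choose $\varepsilon$ small and then fix $K$ large. This settles the case.

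**Case 3: Case 1 fails and $|D'|\ge n/2$.** This is where the threshold enters.

By (4.9), at most $\varepsilon_1\Delta/\eta\le n/8$ indices $i\in A$ have $\sum_{j\in A\setminus\{i\}}\Sigma_{ij}^2>\eta$. Remove these indices and $S$ from $A$, and call the result $A'$. For small $\varepsilon$ and large $n$ we have $|S|\le n/8$, so $A'$ omits at most $3n/4$ elements of $[p]$.

Let $y$ maximize $y^\top(\Sigma-\lambda I)y$ over vectors in $[-1,1]^p$ supported on $A'$. Then $y^\top\Sigma y\ge\lambda|y|^2$. On $J=\{i\in A':|y_i|<1\}$, the second-order optimality condition gives $\Sigma_J\preceq\lambda I$. By the minimality of $n$, at least $n/4$ coordinates of $y$ equal $\pm1$. For a small constant $\delta$, rescaling $y$ gives a vector $u$ supported on $A'$ with

$$|u_i|\le\delta,\qquad|u|^2=\delta^2n/4,\qquad u^\top\Sigma u\ge\lambda|u|^2 .$$

Below, $C$ does not depend on $\delta$. Put $\widetilde V(z)=V(\Sigma^{1/2}z)$. Since $\|\Sigma_A\|\le C$, we have $|\nabla\widetilde V|\le C|u|$ and $\|\nabla^2\widetilde V\|\le C\delta\le1$. In particular, $\mu$ is log-concave.

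We apply Theorem 2.3 to $\varphi(z)=\log F(\Sigma^{1/2}z)$ with

$$v_t=\mathbb E[\nabla\widetilde V(B_1)\mid B_t],\qquad\zeta=\int_0^1v_t\,dt,\qquad a=\Sigma^{1/2}\,\mathbb E\zeta .$$

The Clark–Ocone formula gives

$$\mathbb E|\zeta|^2\le\mathbb E\int_0^1|v_t|^2dt=\mathbb E\langle\nabla\widetilde V(B_1),\zeta\rangle=\operatorname{Var}V(X)\le C|u|^2 .$$

Thus (4.7) holds for small $\delta$. By the Poincaré inequality, $\operatorname{Var}\langle w_i,\zeta\rangle\le\operatorname{Var}\langle w_i,\nabla\widetilde V(B_1)\rangle\le1$. Hence $\mathbb E(\langle w_i,B_1+\zeta\rangle-a_i)^2\le4$. Expanding $\widetilde V(B_1+\zeta)$ about $B_1$, we obtain

$$2\log\mathbb EF(X)\ge2\,\mathbb EV(X)+\operatorname{Var}V(X)-C\delta|u|^2-4|S|/s^2 .\tag{4.10}$$

Taylor's formula and (4.3) give $2\,\mathbb EV(X)\ge-(\gamma(\psi_*^2)+C\delta)|u|^2$. Let $V_1(x)=\sum_iu_i\psi_*(x_i)$. Since $|\nabla(V-V_1)|\le C\delta|u|$, the Poincaré inequality gives $\operatorname{Var}V(X)\ge\operatorname{Var}V_1(X)-C\delta|u|^2$.

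By (4.3) and the Hermite expansion of $\psi_*$,

$$\big|\mathbb E[\psi_*(X_i)\psi_*(X_j)]-\kappa\Sigma_{ij}\big|\le\Sigma_{ij}^2 .$$

The definition of $A'$ therefore implies

$$\operatorname{Var}V_1(X)\ge\gamma(\psi_*^2)|u|^2+\kappa\,u^\top(\Sigma-I)u-\eta|u|^2\ge\big(\gamma(\psi_*^2)+1+3\eta\big)|u|^2 .$$

Substituting into (4.10) and (4.6), and using Lemma 4.3, we find

$$\log H(1)\ge(2\eta-C\delta)\,\delta^2n/4-C|S|-C_\varepsilon n^{2/3}.$$

We choose $\delta$ small and then $\varepsilon$ small. This settles the last case. ∎

## 5. The sums of the first-order and total HSIC sensitivity indices

The two preceding sections combine to give our main result.

**Theorem 5.1.** *Let $\sigma,L>0$ and $1\le\lambda_-<\lambda_c<\lambda_+$. There are $c,C>0$, depending only on $\sigma,L,\lambda_-,\lambda_+$, with the following property. For every $p$, every nonsingular correlation matrix $\Sigma$, and every $L$-Lipschitz model with inputs $X\sim\mathcal N(0,\Sigma)$,*

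$$c\,\Delta_{\lambda_+}\le\sum_{i=1}^p\mathbb T_i\le C\,\Delta_{\lambda_-},\tag{5.1}$$

$$c\,\Delta_{\lambda_+}-C\le\log\operatorname{HSIC}(X,Y)\le C\,\Delta_{\lambda_-},\tag{5.2}$$

$$\sum_{i=1}^p\mathbb F_i\le C\exp(-c\,\Delta_{\lambda_+}).\tag{5.3}$$

*Proof.* Choose $t_+\in(1,2)$ with $\lambda_-<1+1/(t_+\kappa)$. Propositions 3.2 and 4.7 give

$$c_0\Delta_{\lambda_+}-C\le\log H(1)\le\log H(t_+)\le C\Delta_{\lambda_-}$$

for some $c_0>0$. This is (5.2). With Lemma 2.5, it also gives the upper bound in (5.1).

Next choose $t\in(0,1)$ with $\lambda_+<1+1/(t\kappa)$. By Proposition 3.2, a sufficiently small constant $t_-\le t$ satisfies $H(t_-)\le2\exp(c_0\Delta_{\lambda_+}/2)$. Lemma 2.5 now gives (5.3) and $\sum_i\mathbb T_i\ge c\Delta_{\lambda_+}-C$. Since also $\sum_i\mathbb T_i\ge1$, the lower bound in (5.1) follows. ∎

The theorem limits the dimension reduction that the indices can certify, whatever the model.

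**Corollary 5.2.** *If $\mathbb T_A\le1/2$, then at least $c\,\Delta_{\lambda_+}-C$ inputs lie outside $A$.*

*Proof.* Since $0\le k_{\sigma,1}\le3$, we have $\operatorname{HSIC}(X,Y)\le2\operatorname{HSIC}(X_{\sim A},Y)\le4\cdot3^{p-|A|}$. Apply (5.2). ∎

**Remark 5.3.** The total Sobol' indices $\mathbb E\operatorname{Var}(Y\mid X_{\sim i})/\operatorname{Var}Y$ of the same models sum to at most $4L^2$ for every $\Sigma$. This follows from the conditional Poincaré inequality and $\operatorname{Var}Y\ge\sigma_Y^2/4$. The growth in (5.1) is thus an effect of the augmented product kernel.

## 6. Examples

We use the median heuristic for all bandwidths, so that $1/\kappa\approx5.204$. For independent inputs $\Delta_\lambda=1$, and the sum of the total indices is bounded uniformly in $p$. The following examples show what correlation changes.

### 6.1. Equicorrelated inputs

Let $\Sigma_{ij}=b/p$ for $i\ne j$, with $b>0$ fixed and $p$ large. Then $\sum_id_i\le b^2$ and $\|\Sigma_A\|=1+b(|A|-1)/p$ for nonempty $A$. So $\Delta_\lambda$ is bounded if $\lambda\ge1+b$, and is of order $p$ if $\lambda<1+b$. For every $L$-Lipschitz model, Theorem 5.1 gives

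$$\sum_i\mathbb T_i\asymp\begin{cases}1,&b<1/\kappa,\\ p,&b>1/\kappa.\end{cases}$$

This argument works for every $\sigma$. Hence no other number can replace $\lambda_c$ in Theorem 5.1.

For $Y=X_1$, symmetry gives $\mathbb T_2=\dots=\mathbb T_p$. At correlation $5/p$, these indices are $O(1/p)$ and $\mathbb F_1\ge c$. At correlation $6/p$, they are at least $c$ and $\mathbb F_1\le Ce^{-cp}$, although $X_1$ determines the output.

### 6.2. Irrelevant inputs

Let $X_1,\dots,X_p$ be independent, and let $Y=p^{-1/2}\sum_{i\le p}X_i$. Append a block of $p$ further inputs, independent of the first block, with mutual correlations $6/p$. For $A$ in the first block and $B$ in the second,

$$\operatorname{HSIC}(X_{A\cup B},Y)=\operatorname{HSIC}(X_A,Y)\,Z_1(\Sigma_B).$$

Appending the block therefore does not change the total indices of the first $p$ inputs. By symmetry and Theorem 5.1, for large $p$,

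$$\mathbb T_i\le C/p\quad(i\le p),\qquad\mathbb T_j\ge c\quad(j>p).$$

Every appended input outranks every input that the model uses, although the appended inputs are jointly independent of $Y$.

### 6.3. Autoregressive inputs

Let $p\ge2$ and $\Sigma_{ij}=\rho^{|i-j|}$. Then $d_i\ge\rho^2$. For $|\rho|\le1/2$ we also have $d_i\le3\rho^2$ and $\|\Sigma\|\le3<\lambda_c$. For larger $|\rho|$ we use the bound $\sum_i\mathbb T_i\le p$. Hence, uniformly over $|\rho|<1$ and all $L$-Lipschitz models,

$$\sum_i\mathbb T_i\asymp1+p\rho^2 .$$

This includes a stationary Ornstein–Uhlenbeck input sampled at $p$ equally spaced points of a fixed interval. A fixed fraction of those values have total index bounded away from zero, even if the model reads only one of them.

## 7. Conclusions

For Gaussian inputs and Lipschitz models, the sum of the total HSIC indices measures the dependence among the inputs. It stays bounded when the squared correlations have a bounded sum and the largest eigenvalue stays a fixed distance below $\lambda_c$. When $\Delta_{\lambda_+}$ is large, the sum is large and all first-order indices are exponentially small, for every such model. These conditions involve only $\Sigma$ and the bandwidth, so they can be examined before the model is evaluated.

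Our results concern the population indices, and the constants are not optimized. They do not say how visible the effect is with five or nine inputs, as in the experiments of [9]. We have not treated the behavior exactly at $\lambda_c$, or non-Gaussian input laws.
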